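\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\adeg}{\widetilde{\deg}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\newcommand{\XOR}{\mathrm{XOR}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Replication Is Optimal -- Limits of\\Coded Neural Computation at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
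\maketitle

\begin{abstract}
Deep Neural Networks (DNNs) on unreliable hardware can be protected by replicating their synapses, at a steep price. Raviv et al.\ showed that the parity code roughly halves this price for binarized neurons, and asked how much more coding can achieve.

We prove that coding saves at most a constant factor, even if the coded network has arbitrary depth, real weights, and a free noiseless decoder. Tolerating $r$ erased synapses per neuron multiplies the number of synapses by $\Omega(r)$. For programmable neurons this holds for every binary code, linear or not, applied jointly to any number of neurons with separate inputs. It also holds for entire fully connected DNNs whose weights are encoded by any binary linear code.

In the same settings, random synaptic noise rules out constant overhead. For neurons with $n$ inputs, the overhead in neurons times the overhead in synapses is $\Omega(n)$. This holds for every activation function under Gaussian noise, and up to logarithmic factors for sign activations under random erasures. The whole trade-off is attained up to logarithmic factors.

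The proofs rest on a new bound, obtained by complex interpolation, on the $\gamma_2$-norm of adaptive computations with noisy queries.
\end{abstract}

\section{Introduction}\label{section:introduction}
Most of the hardware in a Deep Neural Network (DNN) is spent on synapses, and energy-efficient synapses tend to be unreliable. The classical remedy is replication~\cite{vonNeumann}. In communication, replication is vastly inferior to good error correcting codes, and one hopes that the same is true in neural computation.

Raviv, Jain, Upadhyaya, Bruck, and Jiang~\cite{CodNN} gave this hope a precise form. They encode the input of a neuron, adjust its weights, and require the correct output under a bounded number of synaptic faults. For a neuron with $n$ binary weights, their parity solution tolerates one erasure with $n+1$ synapses instead of $2n$. Against $r$ erasures, however, it must itself be replicated, and uses about $rn/2$ synapses. They asked for better solutions, for the fundamental trade-offs, and for a treatment of other activation functions. Their coded neuron is a single threshold gate, so one might expect hidden layers, decoding, or joint coding of many neurons to do far better.

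The question has a long history. Elias~\cite{Elias} showed that block codes do not beat replication in a restricted model in which the coded computation is performed bit by bit. Winograd and Cowan~\cite{WinogradCowan} obtained a positive rate from modules whose error probability does not grow with their complexity, an assumption which fails when every synapse is noisy. Unreliable and imprecise threshold gates were studied in bounded depth in~\cite{Hajnal}. For circuits of any depth, lower bounds such as~\cite{GacsGal} give a logarithmic overhead. They use the sensitivity of the function to single input symbols, which disappears once the input is encoded.

Meanwhile, the evidence for coding has grown. Codes do protect circuits of bounded fan-in with small overhead~\cite{Spielman}, even against an almost linear total number of adversarial faults per time step~\cite{Anshu}. Noisy neural networks obey a threshold theorem~\cite{Zlokapa}, and experiments have led to the conjecture that trained language models tolerate random synaptic erasures with constant overhead~\cite{McCourt}.

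In this paper we prove a converse. We allow any depth and any real weights, and we provide the encoder, the decoder, and any re-encoding between layers free of charge and free of noise. Suppose that the original network has $P$ synapses, and that the coded one has $N$ neurons and $S$ synapses. Our bounds are listed in Table~\ref{table:results}. They hold for \textit{arbitrary} binary codes when the neurons are protected one by one, or jointly in blocks with separate inputs. They hold for a fully connected DNN, protected as a whole, when its weights are encoded by a binary \textit{linear} code, as they are in the parity solution. Nonlinear joint coding of the weights of a dense layer is not covered.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Synaptic noise & Activation & Lower bound\\ \hline\hline
$r$ erasures per neuron & sign & $S=\Omega(rP)$\\ \hline
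Gaussian, variance $\sigma^2$ & any & $NS=\Omega(\sigma^2P^2)$\\ \hline
Erasure probability $p$ & sign & $NS\log^2\frac{2S}{N}=\Omega(pP^2)$\\ \hline
\end{tabular}
\caption{Consequences of Theorem~\ref{theorem:main}. The first is tight up to a constant, and the others up to logarithmic factors for fixed $\sigma$ and $p$.}
\label{table:results}
\end{table}

Our approach views a faulty neuron as a noisy measurement of a sum. The guiding idea comes from quantum computation, where amplitude estimation~\cite{BHMT} performs such a measurement quadratically faster than sampling, and yet majority remains hard~\cite{Razborov}. The proofs are classical, and use the $\gamma_2$-norm, following~\cite{LinialShraibman}. Simulating the measurements one at a time would lose a logarithmic factor to error reduction. Such losses were removed in~\cite{BNRW,SherstovRobust} for inputs that are close to fixed bits. A faulty neuron near its threshold has no fixed value, and handling this is our main technical contribution (Theorem~\ref{theorem:interpolation}).

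Section~\ref{section:preliminaries} defines the model and proves that theorem. Section~\ref{section:simple} gives the matching solutions, both based on replication. The lower bounds are proved in Section~\ref{section:lower}, and are then extended to solutions which succeed only on most inputs.

\section{Preliminaries}\label{section:preliminaries}
As in~\cite{CodNN}, we write $\bF_2$ as $\{\pm1\}$, denote pointwise product by $\oplus$, let $\chi_\cS(\bx)=\prod_{i\in\cS}x_i$, and set $\sign(0)=1$. We denote the majority and the product of $k$ bits by $\MAJ_k$ and $\XOR_k$, and $F\circ G$ denotes $F$ applied to copies of $G$ on disjoint inputs. Throughout, $n\ge5$ is odd, logarithms are binary, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A \textit{binary neuron} is a function
\[
\tau_\bw(\bx)=\sign(\bx\bw^\top)=\MAJ_n(\bx\oplus\bw),\qquad \bx,\bw\in\bF_2^n.
\]
Allowing it a bias would only make the tasks below harder.

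\subsection{Framework and problem definition}
We consider two tasks. In both, the original network has $P$ synapses and $P/n$ neurons, and its weights form a vector $\bw\in\bF_2^P$.
\begin{itemize}
\item The \textit{block task} is to evaluate $\ell\ge1$ binary neurons, each on its own input. Here $\bx\in\bF_2^{\ell n}$ and $P=\ell n$.
\item The \textit{DNN task} is to evaluate the last layer of a fully connected network with $L\ge1$ layers of $n$ binary neurons. Here $\bx\in\bF_2^n$ and $P=Ln^2$.
\end{itemize}

A \textit{solution} has an encoder $E$, which maps $\bx$ to a binary word of any length, and neurons numbered $1,\ldots,N$. Neuron $j$ has $m_j\ge1$ incoming synapses, parallel ones being allowed, and $S=\sum_jm_j$. Each synapse $e$ into neuron $j$ carries a value $o_e$. This is either a fixed entry of $E(\bx)$, or a fixed real function of the outputs $h_1,\ldots,h_{j-1}$ of earlier neurons. The latter includes ordinary connections, as well as noiseless gates between layers such as the parity gates of~\cite{CodNN}. Neuron $j$ computes
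\[
Y_j=\sum_{e\to j}\eta_e\,v_e(\bw)\,o_e,\qquad h_j=\phi_j\big(Y_j-\mu_j(\bw)\big),
\]
where $\phi_j$ is its activation function and $\eta_e$ is noise. Finally, a noiseless decoder maps $(h_1,\ldots,h_N,\bw)$ to a binary answer. The real weights $v_e$ and biases $\mu_j$ are arbitrary functions of $\bw$, whereas the encoder and the wiring do not depend on $\bw$. All functions in this paper are Borel measurable.

There are three noise models.
\begin{itemize}
\item \textit{Adversarial erasures:} $\eta_e\in\{0,1\}$, with at most $r$ zeros at each neuron for an integer $r\ge1$, and $\phi_j=\sign$.
\item \textit{Gaussian noise:} the $\eta_e$ are independent and normal, with mean $1$ and variance $\sigma^2\in(0,1]$, and the $\phi_j$ are arbitrary.
\item \textit{Random erasures:} the $\eta_e\in\{0,1\}$ are independent, each is $0$ with probability $p\in(0,1/2]$, and $\phi_j=\sign$.
\end{itemize}
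A solution is \textit{reliable} if for all $\bx$ and $\bw$ its answer is correct under every permitted erasure pattern (in the first model), or with probability at least $2/3$ (in the other two). The $r$-robustness of~\cite{CodNN} includes tolerance to $r$ erasures, so our lower bounds apply to it.

A solution has \textit{linearly coded weights} if $v_e(\bw)=v_e^0\chi_{\cS_e}(\bw)$ for some $v_e^0\in\bR$ and $\cS_e\subseteq[P]$, and neither the biases nor the decoder depend on $\bw$. The sets $\cS_e$ may mix weights from all neurons and all layers. An encoder is \textit{linear} if each of its entries is a monomial $\chi_\cS(\bx)$.

\textbf{Problem Definition:} For each task and noise model, determine the pairs $(N,S)$ for which a reliable solution exists.

\begin{example}\label{example:useless}
Let $\ell=1$, and let $E(\bx)$ list $\tau_\bw(\bx)$ for all $2^n$ vectors $\bw$. If the wiring could depend on $\bw$, then $r+1$ synapses from the appropriate entry would tolerate $r$ erasures.
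\end{example}

Hence, a meaningful bound must either fix the wiring, as in programmable hardware, or restrict the encoder. Theorem~\ref{theorem:main} covers both fixed wiring and linear encoders.

\subsection{Noisy queries and the \texorpdfstring{$\gamma_2$}{gamma2}-norm}
Let $A$ and $B$ be finite sets. For $G:A\times B\to\mathbb{C}$, let $\gamma_2(G)$ be the minimum of $\max_\ba\norm{\mathbf{p}(\ba)}_2\cdot\max_\bb\norm{\mathbf{q}(\bb)}_2$ over all representations $G(\ba,\bb)=\sum_ip_i(\ba)q_i(\bb)$. This is a norm, and it is invariant under complex conjugation. Tensoring two representations shows that $\gamma_2(GG')\le\gamma_2(G)\gamma_2(G')$ for the pointwise product. If $\alpha_1(\ba),\ldots,\alpha_m(\ba)\in\{\pm1\}$, then by definition
\begin{equation}\label{equation:basic}
\gamma_2\Big(\sum_{e=1}^m\alpha_e(\ba)q_e(\bb)\Big)\le\sqrt m\,\max_\bb\norm{\mathbf{q}(\bb)}_2.
\end{equation}

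We use noise with density $\varphi^2$ for two choices of $\varphi$. For \textit{bounded} noise, $\varphi(z)=\cos(\pi z/2)$ on $[-1,1]$ and $\varphi=0$ elsewhere; this window is familiar from phase estimation~\cite{Buzek}. For \textit{standard normal} noise, $\varphi(z)=(2\pi)^{-1/4}e^{-z^2/4}$. Both are nonnegative and absolutely continuous, and satisfy
\begin{equation}\label{equation:window}
\norm{\varphi}_2=1,\qquad\norm{\varphi'}_2\le\pi/2,\qquad\norm{\varphi}_1\le\sqrt{2\pi}.
\end{equation}

A \textit{protocol with budget $T\ge0$} does one of two things. It may stop, and output $g(\bb)$ for some $g:B\to[-1,1]$. Otherwise, it chooses a \textit{cost} $c\in[1,T]$ and a \textit{query} $u:A\times B\to\bR$ with $\gamma_2(u)\le c$. It then receives the answer $z=u(\ba,\bb)+\zeta$, where $\zeta$ is fresh noise, and continues as a protocol $\Pi_z$ with budget $T-c$. The \textit{value} $f(\ba,\bb)$ of a protocol is its expected output. A \textit{mixture} picks one of finitely many protocols at random, independently of $(\ba,\bb)$.

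\begin{theorem}\label{theorem:interpolation}
If $f$ is the value of a mixture of protocols with budget $T$, then there exists $G:A\times B\to\bR$ with $\norm{f-G}_\infty\le1/16$ and $\gamma_2(G)\le e^{3000T}$.
\end{theorem}

\begin{proof}
By convexity it suffices to consider one protocol. We deform it by smoothing the square root $\varphi$ of the noise density. For complex $t$ with $\re t\ge0$, let $\varphi_t$ be the function with Fourier transform $e^{-t|\xi|}\hat\varphi(\xi)$. Since $|e^{-t|\xi|}|\le1$ and $|e^{-t|\xi|}-e^{-t'|\xi|}|\le|t-t'||\xi|$, Plancherel's theorem and~\eqref{equation:window} give $\norm{\varphi_t}_2\le1$ and $\norm{\varphi_t-\varphi_{t'}}_2\le\frac\pi2|t-t'|$. By Cauchy--Schwarz,
\begin{equation}\label{equation:lipschitz}
\norm{\varphi_t^2}_1\le1,\qquad\norm{\varphi_t^2-\varphi_{t'}^2}_1\le\pi|t-t'|.
\end{equation}
For $\re t>0$ we have $\varphi_t=\varphi*K_t$, where
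\[
K_t(y)=\frac1{2\pi}\Big(\frac1{t+iy}+\frac1{t-iy}\Big).
\]

For $\re s\ge0$ define $f_s:A\times B\to\mathbb{C}$ recursively. If the protocol stops, let $f_s=g$. Otherwise, let
\begin{equation}\label{equation:deformed}
f_s=\int_\bR\varphi_{cs}(z-u)^2\,f^z_s\,dz,
\end{equation}
where $f_s^z$ is the corresponding function for $\Pi_z$, and all operations are pointwise in $(\ba,\bb)$. Then $f_0=f$. We prove the following by induction on $\lfloor T\rfloor$.
\begin{enumerate}
\item[(i)] Each entry of $f_s$ is analytic for $\re s>0$, and is bounded by $1$ and $\pi T$-Lipschitz for $\re s\ge0$.
\item[(ii)] If $\re s=8$, then $\gamma_2(f_s)\le1$.
\end{enumerate}
Both are clear if the protocol stops, so consider~\eqref{equation:deformed}. Boundedness follows from~\eqref{equation:lipschitz}, and analyticity from the theorems of Fubini and Morera. By~\eqref{equation:lipschitz} again,
\[
|f_s-f_{s'}|\le\pi c|s-s'|+\pi(T-c)|s-s'|,
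\]
which proves (i).

For (ii), let $t=cs$. For real $y$ we have $|t\pm iy|\ge8c\ge8\gamma_2(u)$. Hence, by submultiplicativity, the matrix
\[
\frac1{t\pm i(y-u)}=\sum_{k\ge0}\frac{(\pm iu)^k}{(t\pm iy)^{k+1}}
\]
has $\gamma_2$-norm at most $2/|t\pm iy|$. Let $\psi(y)=\gamma_2(K_t(y-u))$. Since $\int|t\pm iy|^{-2}dy=\pi/(8c)\le\pi/8$, we get
\[
\norm{\psi}_2\le\frac2\pi\sqrt{\frac\pi8}=\frac1{\sqrt{2\pi}}.
\]
The triangle inequality gives $\gamma_2(\varphi_t(z-u))\le(\varphi*\psi)(z)$. By the induction hypothesis, Young's inequality, and~\eqref{equation:window},
\[
\gamma_2(f_s)\le\norm{\varphi*\psi}_2^2\le\norm{\varphi}_1^2\norm{\psi}_2^2\le1,
\]
which proves (ii).

If $T<1$ the protocol stops, and we take $G=f$. Otherwise, let $\delta=1/(32\pi T)$ and $\kappa=\delta^{-1}\ln32$. By (i) we have $\norm{f-f_\delta}_\infty\le1/32$. We now split $f_\delta$ in the standard manner of complex interpolation~\cite{Calderon}. The entries of $f_se^{\kappa(s-\delta)}$ are bounded and continuous on the strip $0\le\re s\le8$, and analytic inside it. Therefore,
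\[
f_\delta=\int f_s\,e^{\kappa(s-\delta)}\,d\nu(s),
\]
where $\nu$, the harmonic measure at $\delta$, is a probability measure on the boundary of the strip. The line $\re s=0$ contributes a matrix with entries bounded by $e^{-\kappa\delta}=1/32$. By (ii), the line $\re s=8$ contributes a matrix with $\gamma_2$-norm at most $e^{8\kappa}\le e^{3000T}$. The real part of this last matrix is the required $G$.
\end{proof}

\section{Two Elementary Solutions}\label{section:simple}
The solutions in this section use standard ideas and apply to both tasks. They have linearly coded weights and sign activations, and they need no noiseless gates.

\subsection{Reliability by replication}
\begin{lemma}\label{lemma:replication}
Let $\sign(\bx\bw^\top-\theta)$ have integer weights with $\norm{\bw}_1=W$, and suppose that $|\bx\bw^\top-\theta|\ge1$ for every binary $\bx$. Replace synapse $i$ by $R|w_i|$ synapses of weight $\sign(w_i)$. With a suitably scaled bias, the resulting neuron tolerates $R-1$ erasures, and in either random model it errs with probability at most $2e^{-R/(8W)}$.
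\end{lemma}
\begin{proof}
With bias $R\theta$, the sum is at distance at least $R$ from the bias, and an erasure moves it by $1$. In the random models use the bias $R\theta\,\bE\eta_e$. The mean of the sum is then at distance at least $R/2$ from the bias, on the correct side. The deviation is a sum of $RW$ independent sub-Gaussian terms with variance proxy at most $1$, and Hoeffding's inequality applies.
\end{proof}

Thus $S=(r+1)P$ synapses suffice for adversarial erasures. For random noise, a union bound shows that $N=P/n$ and $S=O(nP\log P)$ suffice.

\subsection{Reliability from partial sums}
Under random noise one can save synapses by adding neurons.

\begin{lemma}\label{lemma:partial}
For every $k\in[n]$, in either random model, there is a reliable solution with
\[
N=O\Big(k\log n\cdot\frac Pn\Big),\qquad S=O\Big(\frac nk\log n\log P\cdot P\Big).
\]
\end{lemma}
\begin{proof}
Divide the inputs of each original neuron into $k$ groups of size at most $\lceil n/k\rceil$. In a given group, let $C$ be the number of positions in which the input agrees with the weight. The binary digits $d_i$ of $C$ can be found from the top down, since $d_i=1$ exactly when the odd integer $2(C-\sum_{i'>i}2^{i'}d_{i'}-2^i)+1$ is positive. In $\pm1$ variables this is a neuron as in Lemma~\ref{lemma:replication}, with $W=O(n/k)$ and a bias that does not depend on $\bw$. Adding the $k$ counts and comparing with $n/2$ takes $O(k\log n)$ further neurons with $W\le2$. Now apply Lemma~\ref{lemma:replication} to each of these neurons with $R=\lceil8W\ln(6N)\rceil$, which costs $O((n/k)^2\log P)$ synapses per neuron, and take a union bound.
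\end{proof}

For every $k$ this solution has $NS=O(P^2\log^3P)$.

\section{Optimality of Replication}\label{section:lower}
We turn a solution into a protocol, and the protocol into a polynomial of low degree. Known degree bounds then complete the proof.

\subsection{From networks to protocols}
Consider a noisy network as in Section~\ref{section:preliminaries}, whose behavior depends on a pair $(\ba,\bb)\in A\times B$. We call it \textit{split} if
\[
Y_j=\sum_{e\to j}\eta_e\,\alpha_e(\ba)\,\beta_e,
\]
where $\alpha_e(\ba)\in\{\pm1\}$ and $\beta_e$ is a real function of $(\bb,h_1,\ldots,h_{j-1})$, the biases depend only on $\bb$, and the output is a $\pm1$-valued function of $(\bb,h_1,\ldots,h_N)$.

\begin{lemma}\label{lemma:simulation}
Every split network has the following simulations.
\begin{enumerate}
\item For adversarial erasures, a protocol with budget $2S/r$ whose output is almost surely the output of the network under some permitted erasure pattern.
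\item For Gaussian noise, a protocol with budget $\sum_j\sqrt{m_j}/\sigma$ whose value is the expected output of the network.
\item For random erasures, a mixture of protocols with budget $O(p^{-1/2}\sum_j\sqrt{m_j}\log(2m_j))$ whose value is within $1/12$ of the expected output of the network.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a quantity \textit{known} if it is a function of $\bb$ and of the answers received so far. We process the neurons in order, making each $h_j$ known, so that the output is known at the end. Consider a neuron with $m$ synapses, sum $Y$, and bias $\mu$. Its vector $\bbeta=(\beta_e)$ is known. Each query below has the form $u=\lambda^{-1}\sum_e\alpha_eq_e$ with known $\lambda\ge0$ and $q_e$, and we set $u=0$ where $\lambda=0$. Its cost comes from~\eqref{equation:basic}.

\textbf{Case 1:} Use bounded noise. If $m\le r$, erase all synapses and make no query. Otherwise, let $\cT$ index the $r$ largest $|\beta_e|$, let $t$ be the smallest of these, and let $\lambda=rt/2$. Set
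\[
q_e=\begin{cases}\frac t2\sign(\beta_e)&\mbox{if }e\in\cT\\ \beta_e&\mbox{otherwise.}\end{cases}
\]
Since $|q_e|\le t$, the query has cost $2m/r$. Given the answer $z$, declare the output of the neuron to be $\sign(\lambda z-\mu)$.

If $t=0$, then erasing $\cT$ gives $Y=0=\lambda z$. If $t>0$, let $k$ be the number of $e\in\cT$ with $\alpha_e\beta_e>0$. Erasing the other $r-k$ synapses in $\cT$ gives
\[
Y\ge\sum_{e\notin\cT}\alpha_e\beta_e+kt=\lambda(u+1)\ge\lambda z.
\]
Symmetrically, erasing those $k$ synapses gives $Y\le\lambda(u-1)\le\lambda z$. One of these two patterns produces the declared output.

\textbf{Case 2:} Use standard normal noise, $q_e=\beta_e$, and $\lambda=\sigma\norm{\bbeta}_2$. The cost is $\sqrt m/\sigma$. Given the past, $\lambda z$ has exactly the distribution of $Y$, so we apply the activation function to $\lambda z-\mu$.

\textbf{Case 3:} Use bounded noise, and let the mixture choose all the $\eta_e$. A bit which depends only on $\ba$ or only on $\bb$, given the past answers, can be \textit{announced} at cost $1$: query the bit, and read the sign of the answer. Let $\Lambda=\lceil\log(2m)\rceil$. We evaluate the neuron in at most $\Lambda$ stages $k=1,2,4,\ldots$, the last of which has $k=m$.

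In stage $k$, announce the set $\cT$ which indexes the $k$ largest $|\beta_e|$, and then the signs $\alpha_e$ for $e\in\cT$. Let $\bbeta'$ be $\bbeta$ with its entries in $\cT$ set to zero. Make the query with
\[
q_e=\eta_e\beta'_e,\qquad\lambda=\frac{\sqrt m\,\norm{\bbeta'}_2}{k\Lambda},
\]
at cost $k\Lambda$. The estimate $\hat Y=\sum_{e\in\cT}\eta_e\alpha_e\beta_e+\lambda z$ is known, and $|\hat Y-Y|\le\lambda$. Announce whether $\lambda=0$ or $|\hat Y-\mu|>\lambda$. If so, the output of the neuron is $\sign(\hat Y-\mu)$, and we are done with it. The stage costs at most $4k\Lambda$, and a further stage is needed only if $\lambda>0$ and $|Y-\mu|\le2\lambda$.

To bound the probability of this event, condition on the erasures at earlier neurons, which determine $\bbeta$ and $\lambda$. Let $Q(X,d)=\sup_x\Pr(x\le X\le x+d)$. The Kolmogorov--Rogozin inequality~\cite[Ch.~2]{Petrov} states that for independent $X_e$ and $0<d_e\le d$,
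\[
Q\Big(\sum_eX_e,d\Big)=O\bigg(\frac d{\sqrt{\sum_ed_e^2(1-Q(X_e,d_e))}}\bigg).
\]
Apply it to the terms $X_e=\eta_e\alpha_e\beta_e$ with $\beta_e\ne0$, taking $d=4\lambda$ and $d_e=\frac12\min\{|\beta_e|,\lambda\}$, so that $Q(X_e,d_e)=1-p$. If $|\beta_e|\ge\lambda$ for all $e\in\cT$, then $4\sum_ed_e^2\ge k\lambda^2$. Otherwise, all entries of $\bbeta'$ are below $\lambda$ in absolute value, and $4\sum_ed_e^2\ge\norm{\bbeta'}_2^2=(k\Lambda\lambda)^2/m$. Hence,
\[
\Pr(|Y-\mu|\le2\lambda)=O\Big(\frac1{\sqrt{pk}}+\frac{\sqrt{m/p}}{k\Lambda}\Big).
\]
The next stage costs at most $8k\Lambda$. Summing over the stages, and using $\sum_k\sqrt k=O(\sqrt m)$, the expected cost of the neuron is $O(\Lambda\sqrt{m/p})$ for every $(\ba,\bb)$.

Let the budget be $12$ times the sum of these bounds over all neurons, and stop with output $0$ before any query that would exceed it. By Markov's inequality this happens with probability at most $1/12$.
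\end{proof}

\subsection{From protocols to polynomials}
This step follows the lifting method of Krause and Pudl\'ak~\cite{KrausePudlak}, in a form used for symmetric functions in~\cite{ChattopadhyayMande}. From now on, $k$ is the largest odd integer with $4k\le n$, so that $k\ge n/12$.

A \textit{lift} of $\bz\in\bF_2^k$ is a random vector $\by\in\bF_2^n$. For $i\in[k]$, its $i$'th quadruple of entries is chosen independently and uniformly among the four with sum $2z_i$. Its last $n-4k$ entries are fixed, with sum $1$. Thus,
\begin{equation}\label{equation:lift}
\sum_iy_i=2\sum_iz_i+1,\qquad\MAJ_n(\by)=\MAJ_k(\bz).
\end{equation}
A vector with $M$ blocks of length $k$ is lifted independently in each block.

\begin{lemma}\label{lemma:polynomial}
Let $A=B=\bF_2^{Mn}$, let $f$ be the value of a mixture of protocols with budget $T$, and let $\bar f(\by)=\bE_\ba f(\ba,\ba\oplus\by)$ for uniform $\ba$. Then there is a real polynomial of degree $O(T)$ which is within $1/8$ of $\bE[\bar f(\by)\mid\bz]$ for every $\bz\in\bF_2^{Mk}$, where $\by$ is the lift of $\bz$.
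\end{lemma}
\begin{proof}
If $T<1$, then $f$ depends only on $\bb$ and $\bar f$ is constant. Otherwise, take $G$ from Theorem~\ref{theorem:interpolation}, with an optimal representation $G=\sum_ip_i(\ba)q_i(\bb)$, and define $\bar G$ like $\bar f$. Then $\norm{\bar f-\bar G}_\infty\le1/16$. The Fourier coefficient of $\bar G$ at $\cS$ is $\sum_i\hat p_i(\cS)\hat q_i(\cS)$. By Cauchy--Schwarz and Parseval, the absolute values of these coefficients sum to at most $\gamma_2(G)\le e^{3000T}$.

The product of $0,1,2,3$, or $4$ distinct entries of the $i$'th quadruple has expectation $1$, $z_i/2$, $0$, $-z_i/2$, or $-1$, respectively. Hence, $\bE[\chi_\cS(\by)\mid\bz]$ is either zero, or a monomial of some degree $d$ with coefficient $\pm2^{-d}$. Deleting the monomials of degree above $D=\lceil\log(16e^{3000T})\rceil=O(T)$ from $\bE[\bar G(\by)\mid\bz]$ therefore changes it by at most $2^{-D}e^{3000T}\le1/16$.
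\end{proof}

For a Boolean function $F$, let $\adeg(F)$ be the least degree of a real polynomial that is within $7/8$ of $F$ at every point. Any other constant in $(0,1)$ gives the same quantity up to a constant factor~\cite[Sec.~2.3]{Sherstov}. We use the following published bounds.

\begin{lemma}\label{lemma:known}
\begin{enumerate}
\item \cite{Paturi} $\adeg(\MAJ_k)=\Omega(k)$.
\item \cite[Secs.~1.1 and~6]{Sherstov} If $H$ is $\XOR_q$ or $\MAJ_q$, then $\adeg(H\circ F)=\Omega(q\,\adeg(F))$ for every Boolean $F$.
\item \cite[Thm.~1.1]{NayakWu} Let $t\le k/2$ be odd and positive. A polynomial that is bounded in absolute value by $9/8$ on $\bF_2^k$, is at least $1/8$ when $\sum_iz_i=t$, and is at most $-1/8$ when $\sum_iz_i=-t$, has degree $\Omega(k/t)$.
\end{enumerate}
\end{lemma}

\subsection{The main theorem}

\begin{theorem}\label{theorem:main}
Consider any one of the following.
\begin{enumerate}
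\item[(a)] A reliable solution to the block task.
\item[(b)] A solution to the block task with a linear encoder, which is reliable for at least one fixed $\bw$.
\item[(c)] A reliable solution to the DNN task with linearly coded weights.
\end{enumerate}
Then for adversarial erasures, Gaussian noise, and random erasures, respectively,
\begin{align*}
S&=\Omega(rP),\\
\textstyle\sum_j\sqrt{m_j}&=\Omega(\sigma P),\\
\textstyle\sum_j\sqrt{m_j}\log(2m_j)&=\Omega(\sqrt p\,P).
\end{align*}
\end{theorem}

\begin{proof}
In each case we view the solution as a split network which reliably computes $F(\ba\oplus\bb)$ for a suitable $F$.

\textbf{Case (a):} Let $\ba=\bx$ and $\bb=\bw$. If $e$ carries an entry of $E(\bx)$, let $\alpha_e$ be that entry and let $\beta_e=v_e(\bw)$. For other synapses let $\alpha_e=1$ and $\beta_e=v_e(\bw)o_e$. Output the product of the $\ell$ decoded bits, so that $F=\XOR_\ell\circ\MAJ_n$.

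\textbf{Case (b):} Let $\bx=\ba\oplus\bb\oplus\bw$. An entry of $E(\bx)$ factors as $\chi_\cS(\ba)\chi_\cS(\bb\oplus\bw)$. Take the first factor as $\alpha_e$, absorb the second into $\beta_e$, and proceed as in (a).

\textbf{Case (c):} Let $\bx$ be the all-ones vector $\mathbf{1}$, and set all weights in the even layers to $1$. Let the weights in the $q=\lceil L/2\rceil$ odd layers be $\ba\oplus\bb\in\bF_2^{qn^2}$. Every $v_e(\bw)$ is now a constant times $\chi_\cS(\ba)\chi_\cS(\bb)$ for some $\cS$. The biases and the decoder do not depend on $\bw$, so the network is split.

Suppose that an odd layer with weight vectors $\bw_1,\ldots,\bw_n$ receives the input $\omega\mathbf{1}$, where $\omega\in\{\pm1\}$. Since $n$ is odd, the majority of its outputs is
\[
\omega'=\omega\cdot\MAJ_n\big(\MAJ_n(\bw_1),\ldots,\MAJ_n(\bw_n)\big),
\]
and the next layer, if there is one, outputs $\omega'\mathbf{1}$. Hence, the majority of the $n$ decoded bits computes $F=\XOR_q\circ\MAJ_n\circ\MAJ_n$.

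In all cases, Lemma~\ref{lemma:simulation} provides a mixture of protocols, with the budget $T$ stated there, whose value satisfies
\[
1\ge f(\ba,\bb)F(\ba\oplus\bb)\ge\tfrac13-\tfrac1{12}=\tfrac14.
\]
Thus $\norm{\bar f-F}_\infty\le3/4$. Let $F'$ be $F$ with its innermost $\MAJ_n$ replaced by $\MAJ_k$. By~\eqref{equation:lift} we have $F(\by)=F'(\bz)$ for every lift $\by$ of $\bz$, so Lemma~\ref{lemma:polynomial} gives $\adeg(F')=O(T)$. On the other hand, by the first two parts of Lemma~\ref{lemma:known}, $\adeg(F')$ is $\Omega(\ell k)$ in (a) and (b), and $\Omega(qnk)$ in (c). Therefore $T=\Omega(P)$, and substituting the three budgets proves the theorem.
\end{proof}

Together with Lemma~\ref{lemma:replication}, the least number of synapses that tolerates $r$ erasures per neuron is $\Theta(rP)$ in each of the three cases.

The theorem also covers DNNs that are protected neuron by neuron with nonlinear codes. Suppose that each layer has an arbitrary binary encoder, and that each of its neurons is replaced by its own reliable solution of any depth. Case (a) with $\ell=1$ applies to each of these solutions. The left-hand sides in Theorem~\ref{theorem:main} are additive, so the bounds hold for the entire DNN.

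For random noise, the concavity of $\sqrt m$ and of $\sqrt m\log(2m)$ on $[1,\infty)$ yields the last two rows of Table~\ref{table:results}. In particular, under Gaussian noise the two overheads satisfy
\[
\frac N{P/n}\cdot\frac SP=\Omega(\sigma^2n).
\]
Under random erasures the same holds with $p/\log^2(2S/N)$ in place of $\sigma^2$. At any fixed noise level, the two overheads cannot both stay bounded as $n$ grows, however long the block or deep the DNN. Lemma~\ref{lemma:partial} attains this trade-off up to factors logarithmic in $P$.

\subsection{Optimality on typical inputs}
One may suspect that the cost is due to rare inputs near the decision boundary. Giving up on these inputs does reduce the cost, but it does not create a coding gain. Say that a solution for one neuron ($\ell=1$) has \textit{average error} $\varepsilon$ if it fails with probability at most $\varepsilon$ for uniformly random $\bx$ and $\bw$. In the adversarial model, a pair $(\bx,\bw)$ is a failure if some permitted pattern causes a wrong answer.

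\begin{theorem}\label{theorem:average}
There is a constant $\varepsilon_0>0$ such that for $n^{-1/2}\le\varepsilon\le\varepsilon_0$, every solution with average error $\varepsilon$ satisfies the bounds of Theorem~\ref{theorem:main} with $\sqrt n/\varepsilon$ in place of $P$.
\end{theorem}
\begin{proof}
Take the mixture from case (a), and precede it by a uniformly random permutation of the coordinates, applied to both $\ba$ and $\bb$. Let $\varepsilon_\Delta$ be the failure probability conditioned on $\bx\bw^\top=\Delta$, and call $\Delta$ \textit{good} if $\varepsilon_\Delta\le1/3$. If the entries of $\by$ sum to a good $\Delta$, then
\[
\bar f(\by)\sign(\Delta)\ge1-2\varepsilon_\Delta-\tfrac1{12}\ge\tfrac14.
\]
Each odd $\Delta$ with $|\Delta|\le\sqrt n$ has probability $\Omega(1/\sqrt n)$, so only $O(\varepsilon\sqrt n)$ of them are not good. The pairs $\{1+2t,1-2t\}$ for $t=1,3,5,\ldots$ are disjoint. Hence, if $\varepsilon_0$ is small enough, both members are good for some odd $t=O(\varepsilon\sqrt n)$ with $t\le k/2$. By~\eqref{equation:lift}, the polynomial from Lemma~\ref{lemma:polynomial} satisfies the conditions in the third part of Lemma~\ref{lemma:known}. Therefore $T=\Omega(k/t)=\Omega(\sqrt n/\varepsilon)$.
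\end{proof}

Replicating each synapse $R$ times fails under $r$ erasures only if $|\bx\bw^\top|\le r/R$, which has probability $O(r/(R\sqrt n))$. It thus attains average error $\varepsilon$ with $S=O(n+r\sqrt n/\varepsilon)$, which matches Theorem~\ref{theorem:average} whenever $r\ge\varepsilon\sqrt n$.

\section{Discussion and Future Research}
The price of protecting binary neurons against $r$ erasures each is linear in $r$, and depth, decoding, and block coding do not change this. In particular, the replicated parity solution of~\cite{CodNN} is optimal up to a constant in a far wider model than the one for which it was designed. The coding gains of~\cite{Spielman,Anshu} are consistent with this, since they use many gates of small fan-in, and do not tolerate $r$ faults at every gate. Several questions remain.
\begin{enumerate}
\item Remove the linearity assumption in case (c) of Theorem~\ref{theorem:main}, or find a joint code for the weights of a dense layer that beats replication. Real-valued checksums~\cite{HuangAbraham} are a natural first case.
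\item Determine the best constant in $S=\Theta(rP)$ at unbounded depth. The constant in our proof is very small.
\item Close the logarithmic gaps for random noise.
\item Our bounds concern the simulation of given networks, and do not refute the conjecture of~\cite{McCourt}, which concerns the loss of trained ones. Identify the properties of a learning task that allow it to avoid the trade-off.
\end{enumerate}

\end{document}
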